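# A complete criterion for redundancy in no-forgetting Influence Diagrams with nonnegative multilinear utility

Claude

*Autonomous unpublished manuscript*

Fagiuoli and Zaffalon gave a graphical test that deletes informative arcs from an influence diagram (ID) with one value node and preserves the optimal expected value. They proposed extending it to utilities assembled from smaller ones. For sums, a test that is complete for arcs leaving chance nodes is now known. This note treats every utility that is a multilinear polynomial, with nonnegative coefficients, in nonnegative local utilities. Trees of sum and product nodes are a special case. Under no forgetting, or a weaker recall condition, we define a criterion that combines a factorization of the polynomial with a modified d-separation. The arcs it marks can all be deleted together. For suitable finite state spaces and tables, the optimal action depends on every parent that it keeps. If that parent is a chance node, deleting its arc alone can lower the optimal expected value. For sum–product trees the criterion takes linear time per decision.

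Key words: Decision theory, Influence diagrams, Super value nodes, Value of information

## 1 Introduction

The table of a decision function grows exponentially with the number of variables observed, so it pays to know in advance which observations can be ignored. Fagiuoli and Zaffalon [3, Theorem 7] considered no-forgetting IDs with one value node. They showed that one may visit the decisions backwards and delete the arcs from parents that are d-separated from the value node. They closed by suggesting an extension to the decomposed utilities of Tatman and Shachter [16], in which *super value nodes* combine local utilities by sums and products.

Later work has mostly concerned sums. Sound criteria were given by Shachter [14], Nielsen and Jensen [12], and Lauritzen and Nilsson [6]. Completeness was proved for one decision in [2,7]. Van Merwijk, Carey and Everitt [11] proved it for arcs leaving chance nodes in *soluble* diagrams, a class that contains the no-forgetting ones. Partial results for insoluble diagrams appear in [1,7]. For super value nodes, Luque and Díez [9] designed a solution algorithm that in general leaves fewer redundant variables in the policies than that of [16]. Leonelli, Riccomagno and Smith [8] use a d-separation principle to simplify diagrams with multiplicative utility. To our knowledge, no criterion has been proved complete when sums and products are mixed.

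We give such a criterion. It applies to any multilinear polynomial with nonnegative coefficients in nonnegative local utilities, under a recall condition weaker than no forgetting. We prove that it is sound (Theorem 10), and that it is complete when state spaces and tables are free to vary (Theorem 12). The statements about the optimal expected value extend to soluble diagrams (Corollary 14), so the class of diagrams treated in [11] is covered as the additive case.

Section 2 sets up the model. Section 3 shows why the tests for one value node and for sums do not suffice. Section 4 presents the criterion and the results, Section 5 applies them, and Section 6 discusses their limits. The auxiliary statements are proved in the Appendix.

## 2 A formal description of influence diagrams with multilinear utility

Let $G=(N,A)$ be a directed acyclic graph. Its nodes are partitioned into chance nodes $C$, decisions $D=\{D_1,\dots,D_k\}$ and value nodes $V$, the last having no children. Write $\pi(t)$ for the parents of $t$, and put $\underline\pi(t)=\pi(t)\cup\{t\}$ and $I_i=\pi(D_i)\cap C$. Arcs entering decisions are *informative*. We assume that every decision has a descendant in $V$, since any other decision can be discarded together with its descendants.

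Each $v\in V$ has an indeterminate $u_v$. For a polynomial $\Phi$, let $\operatorname{var}\Phi\subseteq V$ index the variables that occur in it. For $L\subseteq V$, let $\Phi_L$ be the sum of the terms of $\Phi$ that contain a variable indexed by $L$.

**Definition 1** *A **structure** is a pair $(G,F)$, where $F$ is a multilinear polynomial with nonnegative coefficients and $\operatorname{var}F=V$. An **ID** on the structure consists of:*

- *a finite nonempty state space $\Omega_t$ for the variable $X_t$ of each $t\in C\cup D$;*
- *a table $P[X_t\mid X_{\pi(t)}]$ for each $t\in C$;*
- *a table $u_v:\Omega_{\pi(v)}\to[0,\infty)$ for each $v\in V$.*

*The ID is **positive** if all table entries are positive.*

A *strategy* assigns a function $\Omega_{\pi(D_i)}\to\Omega_{D_i}$ to each decision. Its expected value is $E[F]$, where $u_v$ stands for $u_v(X_{\pi(v)})$. The *optimal expected value* is the maximum over all strategies.

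Let $V_i$ be the set of value descendants of $D_i$, and let $\Lambda_i=\operatorname{var}F_{V_i}$. Call $D_i$ and $D_j$ *related* if some monomial of $F$ meets both $V_i$ and $V_j$. Equivalently, $V_i\cap\Lambda_j\neq\emptyset$.

**Definition 2** *A structure has the **recall property** if $\underline\pi(D_i)\subseteq\pi(D_j)$ whenever $i<j$ and $D_i,D_j$ are related.*

No forgetting requires this inclusion for all $i<j$. The recall property is assumed throughout, except in Corollary 14. It has two immediate consequences.

- **(R1)** If $D_l$ is a proper ancestor of $D_j$, the two are related, so $l<j$ and $\underline\pi(D_l)\subseteq\pi(D_j)$. In particular, for $j\ge i$, neither $D_j$ nor any of its descendants lies in $\pi(D_i)$.
- **(R2)** If $i<j$ and $D_i,D_j$ are related, then $V_j\subseteq V_i$. Hence every decision related to $D_j$ is related to $D_i$.

By (R1), substituting the functions of a strategy into one another gives functions $\delta_j:\Omega_{I_j}\to\Omega_{D_j}$. We call $\delta=(\delta_1,\dots,\delta_k)$ the *normal form* of the strategy. It determines the expected value, and every such tuple is itself a strategy.

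Consider a positive ID, a state $x\in\Omega_{\pi(D_i)}$, an action $a\in\Omega_{D_i}$, and functions $e=(e_j)_{j>i}$ for the later decisions. Hold $D_i$ at $a$, the decisions in $\pi(D_i)$ at their states in $x$, and the other earlier decisions at arbitrary fixed states. Let the later decisions follow $e$, and condition on $X_{I_i}=x_{I_i}$. Denote the resulting expectation by $E_{x,a,e}$.

**Definition 3** *Let $Q_i(x,a)=\max_e E_{x,a,e}[F_{V_i}]$. An action is **optimal at $x$** if it maximizes $Q_i(x,\cdot)$.*

The terms of $F$ omitted here contain no descendant of $D_i$. The usual principle of optimality takes the following form.

**Lemma 4** *In a positive ID, let $0\le i\le k$, and let $d=(d_j)_{j>i}$ be functions that choose an optimal action at every state. Then:*

1. *$d$ maximizes $E[F]$, whatever functions $D_1,\dots,D_i$ use;*
2. *if $i\ge1$, then $Q_i(x,a)=E_{x,a,d}[F_{V_i}]$ for all $x$ and $a$.*

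## 3 Redundancy under sums and products

One could merge all value nodes into one and apply [3], but this misses redundant arcs. Take a no-forgetting diagram with
$$F=u_1(Y_1,D_1)\cdots u_k(Y_k,D_k),\tag{1}$$
where each $Y_i$ is a chance source observed from $D_i$ onwards. Every other node is a parent of the merged value node, so no arc is deleted. With binary variables, the last decision table has $2^{2k-1}$ entries. Yet $D_i$ needs only $Y_i$.

One could instead ignore the products and apply the test for sums, but this is unsound. For $F=u_1(Y)u_2(D_1)+u_3(D_1)$, that test deletes $Y\to D_1$. However, $Y$ sets the rate of exchange between $u_2$ and $u_3$.

A further difficulty appears with two decisions. Let $D_1$ observe a chance source $Y$, let $D_2$ observe $Y$ and $D_1$, and take
$$F=\bigl(u_1(D_1)+u_2(Y)\bigr)\,u_3(D_2)+u_4(D_2).\tag{2}$$
The best action of $D_2$ can depend on both of its parents. The usual backward procedure now treats $D_2$ as an arbitrary chance node with these parents, and $Y$ then appears relevant to $D_1$. In fact it is never relevant. The maximum of (2) over $D_2$ is nondecreasing in $u_1$, so $D_1$ should simply maximize $u_1$. A complete criterion must therefore use the fact that later decisions are optimized.

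## 4 Graphical identification of redundancies

The irreducible real factors of a nonzero multilinear polynomial are multilinear and have disjoint sets of variables. Each coefficient of the product is thus a product of one coefficient from each factor. If the polynomial has nonnegative coefficients, we can therefore normalize every irreducible factor to have nonnegative coefficients with sum one. We always do so.

**Definition 5** *Let $\emptyset\neq L\subseteq V$. The **multipliers** of $L$ are the irreducible factors of $F_L$ that have no variable in $L$. The **principal part** of $F_L$ is its quotient by the product of the multipliers.*

A *walk* may traverse arcs in either direction and may repeat nodes and arcs. An interior occurrence of a node is a *collider* ($\to t\leftarrow$), a *fork* ($\leftarrow t\to$), or *serial*. A walk is *active* given $Z$ if its colliders lie in $Z$ and its other interior occurrences lie outside $Z$. For disjoint sets of nodes, d-separation by $Z$ is equivalent to the absence of an active walk, and in a Bayesian network it implies conditional independence [13,14].

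**Definition 6** *Put $G_k=G$. For $i=k,\dots,1$ define the following.*

1. *$L_i$ is the set of value nodes reached from $D_i$ by a directed path of $G_i$ whose first arc is not informative.*
2. *An **$i$-walk** is a walk of $G_i$, with one end in $V$ and the other in $V\cup\pi(D_i)$, in which every interior occurrence is*
   - *a collider in $I_i$, or*
   - *a non-collider in $C\setminus I_i$, or*
   - *a serial occurrence of a decision $D_j$ with $j>i$.*

   *Its ends are said to be **$i$-linked**.*
3. *The **core** $K_i$ is empty if $L_i$ is empty. Otherwise, start with the variables of the principal part of $F_{L_i}$. Whenever a variable of a multiplier of $L_i$ is $i$-linked to a node already collected, add all the variables of that multiplier. The final set is $K_i$.*
4. *Put*
$$\Gamma_{D_i}=\{t\in\pi(D_i)\mid t\text{ is not }i\text{-linked to any node of }K_i\},\qquad R_i=\pi(D_i)\setminus\Gamma_{D_i}.$$
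   *The graph $G_{i-1}$ is $G_i$ without the arcs from $\Gamma_{D_i}$ to $D_i$.*

The symbols $\pi$, $I_i$, $V_i$ and $\Lambda_i$ always refer to $G$. By (R1), the paths and walks of stage $i$ use no arc entering $D_1,\dots,D_i$. They can thus all be read in the final graph $G_0$, where $D_j$ has parents $R_j$. By construction,
$$L_i\subseteq K_i\subseteq\operatorname{var}F_{L_i}\subseteq\Lambda_i,\quad\text{and no node of }\operatorname{var}F_{L_i}\setminus K_i\text{ is }i\text{-linked to }K_i.\tag{3}$$

Every $i$-walk is active given $\underline\pi(D_i)$. When there is one value node, it follows by downward induction that every arc deleted in [3] is also deleted here.

### 4.1 Soundness

Write $j\rhd l$ if $K_j\cap L_l\neq\emptyset$. By (3), this implies that $D_j$ and $D_l$ are related. For a set $J$ of indices, put $L_J=\bigcup_{j\in J}L_j$ and $K_J=\bigcup_{j\in J}K_j$. The next three lemmas are proved in the Appendix.

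**Lemma 7** *If $D_l\in R_j$, there is a chain $j\rhd\cdots\rhd l$ whose indices are all at least $l$.*

**Lemma 8** *Let $i<j$, let $D_i,D_j$ be related, and let $z\in\pi(D_i)\cup(\operatorname{var}F_{L_j}\setminus K_j)$. If $z$ is $i$-linked to a node of $K_j$, then it is $i$-linked to every node of $L_j$.*

**Lemma 9** *Let $J$ be strongly connected under $\rhd$. Then $F_{L_J}=\beta\mu$, where $\operatorname{var}\mu\subseteq K_J$, the coefficients of $\beta$ are nonnegative, and $\operatorname{var}\beta\subseteq\operatorname{var}F_{L_j}\setminus K_J$ for every $j\in J$.*

Lemma 9 is close in spirit to Gorman's theorem on overlapping separable sets [4]. It allows mutually dependent decisions to be optimized as one block.

**Theorem 10** *Let $(G,F)$ have the recall property. In every positive ID on it, each $D_i$ has a function of $X_{R_i}$ alone that chooses an optimal action at every state of $\pi(D_i)$. In every ID on it, deleting all arcs from $\Gamma_{D_i}$ to $D_i$, $i=1,\dots,k$, leaves the optimal expected value unchanged.*

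**PROOF.** Take a positive ID. Suppose that the required functions $d_j$ have been found for $j>i$. We construct $d_i$.

Consider $\rhd$ on $\{i,\dots,k\}$. Let $T$ consist of $i$ and the indices from which $i$ can be reached. Let $J\subseteq T$ be the strongly connected component of $i$. By (R2), applied backwards along a chain ending at $i$, every decision indexed by $T$ is related to $D_i$. In particular $L_J\subseteq V_i$.

*Plans.* For $j\in T\setminus\{i\}$, let $S_j$ be the set of nodes of $C\setminus I_i$ that reach $D_j$ by a directed path of $G_0$ whose interior nodes are decisions later than $D_i$. By (R1), $S_j\subseteq I_j$. A *plan* $s$ consists of an action $s_i\in\Omega_{D_i}$ and functions $s_j:\Omega_{S_j}\to\Omega_{D_j}$ for $j\in T\setminus\{i\}$. The later decisions outside $T$ keep their functions $d_j$. Write $E_{x,s}$ for the corresponding expectation. Then
$$Q_i(x,a)=\max_{s:\,s_i=a}E_{x,s}[F_{V_i}].\tag{4}$$
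Indeed, every plan gives admissible functions for the later decisions. Conversely, $d$ attains $Q_i(x,a)$ by Lemma 4. Substituting the $d_j$ into one another, and inserting $x$ and the held decisions, turns $(a,d)$ into a plan with the same conditional expectation.

By Lemma 7, if $j>i$ lies outside $T$, then $R_j$ contains no decision indexed by $T$. So under a plan no decision function has such a decision as an argument. Together with (R1), this gives:

$(*)$ For $j\in T$, the conditional joint law of the value nodes outside $L_j$ does not depend on $s_j$.

*Separation.* By Lemma 9, $F_{V_i}=\alpha+\beta\mu$, where $\alpha$ has no variable in $L_J$. Let $z\in\Gamma_{D_i}\cup\operatorname{var}\beta$. We claim that $z$ is not $i$-linked to $K_J$.

It is not $i$-linked to $K_i$, by Definition 6 and (3). Suppose that it is not $i$-linked to $K_j$, and that $j\rhd l$ with $l\in J\setminus\{i\}$. Then $L_l$ contains a node not $i$-linked to $z$. By Lemma 8, $z$ is not $i$-linked to $K_l$. The claim follows because $J$ is strongly connected.

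Fix a plan and form a Bayesian network as follows. Make the decisions in $\pi(D_i)$ independent uniform sources. Eliminate all other decisions by substituting their constants or functions into the tables of their children. Conditioning this network on $X_{\pi(D_i)}=x$ gives $E_{x,s}$.

Each arc of this network expands to a directed path of $G_0$ whose interior nodes are decisions later than $D_i$. Thus a walk from $K_J$ to $\operatorname{var}\beta$ that is active given $\pi(D_i)$ would expand to an $i$-walk. So would a walk from $K_J$ to $\Gamma_{D_i}$ that is active given $R_i$, once cut at its first node in $\Gamma_{D_i}$. By the claim, neither walk exists. Hence $E_{x,s}[\beta\mu]=E_{x,s}[\beta]\,E_{x,s}[\mu]$, and $E_{x,s}[\mu]$ depends on $x$ only through $x_{R_i}$.

*Optimization.* By $(*)$, the expectations of $\alpha$ and $\beta$ do not depend on $s_J$. If $l\in T\setminus J$, then $L_l\cap K_J=\emptyset$, since otherwise $l$ could be reached from $i$. So the expectation of $\mu$ does not depend on $s_{T\setminus J}$. We obtain
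$$E_{x,s}[F_{V_i}]=\phi(x,s_{T\setminus J})+\psi(x,s_{T\setminus J})\,\rho(x_{R_i},s_J),\qquad\psi\ge0.\tag{5}$$
For each $x_{R_i}$, choose $s_J$ maximizing $\rho(x_{R_i},\cdot)$, and let $d_i(x_{R_i})$ be its component $s_i$. By (5), this $s_J$ is part of a maximizing plan for every $x$ that extends $x_{R_i}$. By (4), the action $d_i(x_{R_i})$ is optimal at $x$. This completes the induction.

By Lemma 4, $(d_1,\dots,d_k)$ is an optimal strategy, and it uses only arcs of $G_0$. Finally, for fixed state spaces the optimal expected values on $G$ and on $G_0$ are continuous in the tables. They agree on positive IDs, and hence on all IDs. ∎

### 4.2 Completeness

We build the witnesses by repeatedly adding one bit to a decision. The bit is given so small an effect that all existing choices remain optimal.

Fix state spaces and a normal form $\delta$. Through $\delta$, each $y\in\Omega_{I_j}$ assigns a state to every node of $\pi(D_j)$. Call $\delta$ *transparent at $j$* if the states that $y$ assigns to $R_j$ are a function of $\delta_j(y)$.

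Let $\Theta$ be the affine space of all real tables for $C\cup V$ in which each conditional distribution sums to one. The positive IDs form an open subset of it. Let $\Theta_i$ be the vector space of directions in $\Theta$ that change only the tables of the chance and value children of $D_i$. For $y\in\Omega_{I_i}$, put
$$W_y(\theta)=E_\delta\bigl[F\cdot\mathbf 1\{X_{I_i}=y\}\bigr].$$
This is a polynomial in the tables $\theta$, so it is defined on all of $\Theta$. Let $\nabla W_y$ be its differential restricted to $\Theta_i$.

**Lemma 11** *There is an $n\ge2$, depending only on the structure, with the following property. Let all chance nodes have state space $\{0,1\}^n$, and let $\delta$ be transparent at every $j>i$. If $y,y'\in\Omega_{I_i}$ assign different states to some $t\in R_i$, then $\nabla W_y$ and $\nabla W_{y'}$ are linearly independent at some point of $\Theta$.*

**Theorem 12** *Let $(G,F)$ have the recall property, and let $1\le h\le k$.*

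1. *For every chance node $t\in R_h$, there is a positive ID in which deleting the single arc $t\to D_h$ strictly lowers the optimal expected value.*
2. *There is a positive ID in which every parent of $D_h$ has at least two states, the optimal action at each state of $\pi(D_h)$ is unique, and two states have the same optimal action if and only if they agree on $R_h$.*

**PROOF.** Consider the positive IDs in which:

- the chance nodes have state space $\{0,1\}^n$;
- $D_1,\dots,D_{h-1}$ have one state each;
- the optimal normal form $\delta$ is unique.

Such IDs exist, since every decision may be given a single state. The number $\sum_j|\delta_j(\Omega_{I_j})|$ is at most $\sum_j|\Omega_{I_j}|$, so we can choose one that maximizes it. We claim that its $\delta$ is transparent at every $j\ge h$.

Suppose not, and let $i\ge h$ be the largest index at which transparency fails. There are $y,y'$ with $\delta_i(y)=\delta_i(y')$ that assign different states to some $t\in R_i$. By Lemma 11, some $2\times2$ minor of $(\nabla W_y,\nabla W_{y'})$ is a nonzero polynomial. Every $z\in\Omega_{I_i}$ differs at $t$ from $y$ or from $y'$, so by the same lemma no $\nabla W_z$ vanishes identically.

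The positive tables for which $\delta$ is the unique optimum form a nonempty open subset of $\Theta$. This set contains a point $\theta$ at which the minor and all the $\nabla W_z$ are nonzero. We can then choose $\eta\in\Theta_i$ such that
$$\nabla W_y(\theta)\eta>0>\nabla W_{y'}(\theta)\eta,\qquad \nabla W_z(\theta)\eta\neq0\quad\text{for all }z.$$

Replace $\Omega_{D_i}$ by $\Omega_{D_i}\times\{0,1\}$. Let the chance and value children of $D_i$ use the tables $\theta$ when the new bit is 0, and $\theta+\varepsilon\eta$ when it is 1. For $\varepsilon=0$, the optimal normal forms are exactly $\delta$ supplemented by an arbitrary rule $b:\Omega_{I_i}\to\{0,1\}$ for the new bit. There are finitely many normal forms, so for small $\varepsilon>0$ every optimal one is still of this kind. The expected value of such a normal form is
$$\sum_{z\in\Omega_{I_i}}W_z\bigl(\theta+\varepsilon b(z)\eta\bigr).$$
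For small $\varepsilon>0$ the new ID is positive, and this sum has a unique maximizer: $b(z)=1$ exactly when $\nabla W_z(\theta)\eta>0$. Since $b(y)\neq b(y')$, the decision $D_i$ now takes more values, while the other $\delta_j$ are unchanged. This contradicts maximality and proves the claim.

*Part 1.* By transparency, $\delta_h$ depends on $X_t$. Without the arc $t\to D_h$, no strategy has a normal form with this property, because the earlier decisions are constant. Since $\delta$ is the only optimal normal form, the optimal expected value decreases.

*Part 2.* Turn $D_1,\dots,D_{h-1}$ into chance sources, deleting the arcs that enter them. The new structure has the recall property.

It also has the same sets $L_j,K_j,R_j$ for $j\ge h$, by downward induction. Indeed, a former decision can be interior to a $j$-walk only as a fork outside $\pi(D_j)$. It is then an ancestor of a collider or of an end of the walk. If the ends lie in $\Lambda_j\cup\pi(D_j)$, it was therefore related to $D_j$ and belongs to $\pi(D_j)$, a contradiction. So the walks relevant to Definition 6 are unchanged.

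Apply the claim to the new structure, in which $D_h$ is the first decision. By Lemma 4, every choice of optimal actions gives an optimal strategy. Hence $\delta_h(x)$ is the only optimal action at $x$. It determines $x_{R_h}$ by transparency, and it is determined by $x_{R_h}$ by Theorem 10.

Finally, restore the former decisions and their incoming arcs, keeping their state spaces. This does not change $Q_h$. Conditioning on a source is the same as holding it fixed, and the former decisions outside $\pi(D_h)$ are not ancestors of $\Lambda_h\cup\pi(D_h)$. ∎

By Theorems 10 and 12, a set of arcs from chance nodes to decisions can be deleted without loss in every ID on the structure if and only if it contains no arc of $G_0$.

Part 1 has no analogue for an arc between two decisions, since the later decision can recompute the earlier one from its other parents. Part 2 covers these arcs too. It shows that $R_h$ is the least set of parents from which an optimal action can always be chosen, whatever the earlier actions were.

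### 4.3 Computation and soluble diagrams

A *sum–product tree* has the value nodes as its leaves, each occurring once. Every internal node is a product or a positively weighted sum of at least two operands. Adjacent product nodes are merged.

**Proposition 13** *Let $F$ be given by a sum–product tree. Let $\emptyset\ne L\subseteq V$, and let $\nu$ be the lowest common ancestor of $L$ in the tree. Up to normalization, the multipliers of $L$ are the operands with no leaf in $L$ of the product nodes on the path from $\nu$ to the root, both included. The graph $G_0$ can be computed in time $O(k(|N|+|A|))$.*

Now drop the recall property. Call $(G,F)$ *soluble* if the decisions can be numbered so that, for all $l<j$, a new parent $\Pi_l$ of $D_l$ is d-separated from $\Lambda_j$ by $\underline\pi(D_j)$. For a sum we have $\Lambda_j=V_j$, and this is the definition used in [11].

Let $G^+$ be $G$ with arcs added from $\underline\pi(D_l)$ to $D_j$ whenever $D_l$ is a proper ancestor of $D_j$. This makes the information partially nested in the sense of [5].

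**Corollary 14** *Let $(G,F)$ be soluble. Then $(G^+,F)$ has the recall property, and its reduced graph $G_0^+$ is a subgraph of $G$. Replacing $G$ by $G_0^+$ preserves the optimal expected value of every ID. For each arc of $G_0^+$ from a chance node to a decision, there is an ID on $(G,F)$ in which deleting that arc alone lowers the optimal expected value.*

## 5 Examples

Write $v_p$ for the value node of $u_p$. In (1) we have $L_i=\{v_i\}$. The other local utilities are multipliers, and none is $i$-linked to $v_i$. Hence $R_i=\{Y_i\}$, and in the binary case every decision table has two entries.

In (2) we have $L_2=\{v_3,v_4\}$, with no multipliers. So $K_2=V$ and $R_2=\{Y,D_1\}$. Next, $L_1=\{v_1\}$, because paths starting with $D_1\to D_2$ do not count. Then $F_{L_1}=u_1u_3$, and the multiplier $u_3$ is not 1-linked to $v_1$. Thus $K_1=\{v_1\}$, and the arc $Y\to D_1$ is deleted.

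Now insert a chance node $H$ on the arc $D_1\to v_1$. If $H$ is unobserved, the result is the same. If $D_2$ observes $H$, then $R_2=\{Y,H\}$ and $L_1=\{v_1,v_3,v_4\}$. In that case $K_1=V$, and by Theorem 12 the arc $Y\to D_1$ is needed in some ID.

Multipliers can also enter the core in a chain. Let a single decision $D_1$ observe the sources $Y_1,Y_2,Y_3$, let $H_1,H_2$ be unobserved sources, and take
$$F=u_1(D_1,H_1)\,u_2(H_1,H_2)\,\bigl(u_3(H_2)+u_4(Y_1)\bigr)\,u_5(Y_2)+u_6(H_1,Y_3).$$
Up to normalization, the multipliers are $u_2$, $u_3+u_4$ and $u_5$. The first enters the core through $H_1$, and then the second through $H_2$. So $K_1=\{v_1,v_2,v_3,v_4\}$ and $R_1=\{Y_1\}$. The observation $Y_1$ is needed although it says nothing about the hidden variables.

## 6 Comments

Nonnegativity of the local utilities is used only to obtain $\psi\ge0$ in (5). For a sum it costs nothing, since constants can be added to the tables. For products it cannot be dropped: with $F=u_1(Y)u_2(D_1)$, the decision may need the sign of $u_1(Y)$.

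The results do not cover factors that change sign, polynomials in which a local utility multiplies itself, or insoluble diagrams. Completeness refers to the structure. The witnesses choose their own state spaces, which may be large, and a particular ID may have further redundant arcs.

Two techniques in the completeness proof have precedents. The passage from one degenerate parameter point to generic parameters follows Meek [10]. Sending bits along active paths, with a separate coordinate for each use of a node, follows [2,11].

## 7 Appendix

**Proof of Lemma 4.** Statement 1 is trivial for $i=k$. We show that statement 1 for $i\geq1$ implies statement 2 for $i$ and statement 1 for $i-1$.

Suppose that some $e$ does better than $d$ at $(x,a)$. Only decisions related to $D_i$ affect $E_{x,a,e}[F_{V_i}]$, and the later ones among them observe $I_i$. Hold $D_1,\dots,D_i$ as in the definition of $E_{x,a,e}$. Let the later related decisions switch from $d$ to $e$ on the event $X_{I_i}=x_{I_i}$, which has positive probability. This raises $E[F_{V_i}]$, and by (R2) it leaves $E[F-F_{V_i}]$ unchanged. Statement 1 is contradicted, so statement 2 holds.

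Every earlier decision that is an ancestor of $D_i$ or of $\Lambda_i$ lies in $\pi(D_i)$, together with its parents. So for arbitrary $e_1,\dots,e_i$ followed by $d$,
$$E[F]=E[F-F_{V_i}]+\sum_xP[X_{\pi(D_i)}=x]\;Q_i(x,e_i(x)).$$
Neither the first term nor the probabilities depend on $e_i$. A function that chooses optimal actions is therefore best, which gives statement 1 for $i-1$. ∎

**Proof of Lemma 7.** Use downward induction on $j$. Take a $j$-walk from $D_l$ to some $m\in K_j$. It starts with an arc leaving $D_l$. Its maximal initial directed segment ends at a collider or at $m$.

Suppose that it ends at a collider $o\in I_j$. The rest of the walk shows that $o\in R_j$. By (R1), the segment contains no decision later than $D_j$, so its first arc is not informative. Extending it by $o\to D_j$ shows that $L_j\subseteq L_l$. As $\emptyset\neq L_j\subseteq K_j$, we get $j\rhd l$.

Suppose that it ends at $m$. Let $D_l=D_{l_0}\to\cdots\to D_{l_r}$, with $r\ge0$, be its maximal initial run of decisions. Then $m\in L_{l_r}$, so $j\rhd l_r$. For $1\le p\le r$ we have $l_p>j$ and $D_{l_{p-1}}\in R_{l_p}$. Induction gives a chain from $l_p$ to $l_{p-1}$ with indices at least $l_{p-1}\ge l$. Concatenating these chains proves the lemma. ∎

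**Proof of Lemma 8.** It suffices to find a walk of $G_0$ that starts at $z$, obeys the rules for $i$-walks in its interior, and ends with an arc into $D_j$. By (R1), appending a directed path from $D_j$ to any node of $L_j$ then gives an $i$-walk.

Follow the given $i$-walk from $m\in K_j$ to $z$. If it is also a $j$-walk, (3) forces $z\in\pi(D_i)\subseteq\pi(D_j)$. Then $z\in R_j$, and the arc $z\to D_j$ suffices.

Otherwise, let $o$ be the first interior occurrence that breaks the rules for $j$-walks. It is not a collider, since $I_i\subseteq I_j$. Three cases remain.

- *$o$ is a non-collider in $I_j\setminus I_i$.* The initial segment shows that $o\in R_j$. Take the segment from $z$ to $o$, followed by $o\to D_j$.

- *$o=D_l$ with $i<l\le j$, reached from a child.* The segment from $z$ to $o$ ends with an arc into $D_l$, which suffices if $l=j$. If $l<j$, the initial segment shows that $D_l$ is an ancestor of $m$ or of a collider in $I_j$. So $D_l$ is related to $D_j$ and lies in $\pi(D_j)$. The same segment then gives $D_l\in R_j$, and we append $D_l\to D_j$.

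- *$o=D_l$ with $i<l\le j$, reached from a parent $t$.* By (R1), the rest of the walk has no collider and $z\notin\pi(D_i)$. Hence $z\in\Lambda_j$ is a descendant of $D_l$. So $D_l$ equals or is related to $D_j$, and $t\in\pi(D_j)$. But $t$ is an interior non-collider, and it breaks the rules for $j$-walks before $o$ does. This case is impossible. ∎

**Proof of Lemma 9.** If $L_J=\emptyset$, take $\beta=1$ and $\mu=0$. Otherwise, strong connectivity makes every $L_j$, $j\in J$, nonempty.

Fix $m\in V\setminus K_J$. Let $\gamma_j$ be the irreducible factor of $F_{L_j}$ that contains $u_m$, or 1 if there is none. The core $K_j$ is a union of variable sets of irreducible factors of $F_{L_j}$, so $\operatorname{var}\gamma_j\cap K_j=\emptyset$.

Let $j\rhd l$ in $J$, and choose $v'\in K_j\cap L_l$. Some monomial of $F$ contains $u_{v'}$ and a variable $u_v$ with $v\in L_j$, where $v=v'$ is allowed. Let $\Phi\neq0$ be the sum of the terms of $F$ that contain both. It can be obtained by selecting these terms from $F_{L_j}$ or from $F_{L_l}$. On a product of factors with disjoint variables, the selection acts on each factor separately.

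In $F_{L_j}$ the selection leaves $\gamma_j$ unchanged, because $v,v'\in K_j$. Thus $\gamma_j$ divides $\Phi$. In $F_{L_l}$ it replaces $\gamma_l$ by a sum $\gamma'$ of some of its terms, and no other factor contains $u_m$. Hence $\gamma_j$ divides $\gamma'$, and
$$\operatorname{var}\gamma_j\subseteq\operatorname{var}\gamma_l.$$
By strong connectivity, all these inclusions are equalities. Then $\gamma_l$ contains neither $u_v$ nor $u_{v'}$, so $\gamma'=\gamma_l$ and $\gamma_j=\gamma_l$. This factor is therefore the same for all $j\in J$, and it has no variable in $K_J$.

Let $\beta$ be the product of the distinct factors obtained as $m$ varies. Each $F_{L_j}$ is $\beta$ times a polynomial with variables in $K_J$. Order $J$, and in each $F_{L_j}$ set to zero the variables of the preceding sets $L_l$. The resulting polynomials add up to $F_{L_J}$, and the substitutions do not affect $\beta$. This gives the factorization. ∎

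**Proof of Lemma 11.** Let $\beta_0$ be the principal part of $F_{L_i}$. By Definition 6, there are distinct multipliers $\beta_1,\dots,\beta_q$, with $q\ge0$, together with:

- nodes $m_p\in\operatorname{var}\beta_p$ for $0\le p\le q$, and $m'_p\in\operatorname{var}\beta_p$ for $1\le p\le q$;
- $i$-walks $w_p$ from $m_{p-1}$ to $m_p'$ for $1\le p\le q$;
- an $i$-walk $w_{q+1}$ from $m_q$ to $t$.

The walk $w_p$ will carry a bit $Z_p$. We write $\partial_v$ for $\partial/\partial u_v$.

*Step 1: the principal part.* We choose $\ell_1,\ell_2\in L_i$, functions $g_1,g_2$ of $Z_1$, and values for the variables of $\beta_0$, so that the $2\times2$ matrix
$$M_0(r,Z_1)=g_r\,\partial_{\ell_r}\beta_0$$
is nonsingular.

If $m_0\in L_i$, set all variables of $\beta_0$ to 1, and take $\ell_1=\ell_2=m_0$, $g_1=1-Z_1$ and $g_2=Z_1$. Then $M_0$ is a positive multiple of the identity.

If $m_0\notin L_i$, take $g_1=g_2=1$ and $u_{m_0}=Z_1$. For $\ell\in L_i$, write $\partial_\ell\beta_0=a_\ell+b_\ell u_{m_0}$, with $a_\ell,b_\ell$ free of $u_{m_0}$. Every monomial of $\beta_0$ meets $L_i$, so $b_{\ell_1}\ne0$ for some $\ell_1$.

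Suppose that $a_{\ell_1}b_\ell=a_\ell b_{\ell_1}$ for all $\ell\in L_i$. Then $b_{\ell_1}\partial_\ell\beta_0=b_\ell\,\partial_{\ell_1}\beta_0$. The irreducible factor $\gamma$ of $\partial_{\ell_1}\beta_0$ that contains $u_{m_0}$ does not divide $b_{\ell_1}$, so it divides every $\partial_\ell\beta_0$. As $\partial_\ell\beta_0$ is nonzero and free of $u_\ell$, the factor $\gamma$ has no variable in $L_i$. View $\beta_0$ as a polynomial in the variables of $L_i$. Its constant term is zero, and $\gamma$ divides each of its other coefficients. Hence $\gamma$ divides $\beta_0$, contrary to the definition of the principal part.

So $\det M_0=a_{\ell_1}b_{\ell_2}-a_{\ell_2}b_{\ell_1}$ is a nonzero polynomial for some $\ell_2$. Give the remaining variables of $\beta_0$ constant values at which it does not vanish.

*Step 2: the multipliers.* For $1\le p\le q$, we choose values for the variables of $\beta_p$ so that the matrix $M_p(Z_p,Z_{p+1})=\beta_p$ is nonsingular.

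If $m_p'=m_p$, set that variable to $\mathbf 1\{Z_p=Z_{p+1}\}$ and the others to 1. The diagonal entries of $M_p$ then exceed its nonnegative off-diagonal entries, so $\det M_p>0$.

Otherwise, abbreviate $u'=u_{m'_p}$ and $u=u_{m_p}$, and write $\beta_p=c_{00}+c_{10}u'+c_{01}u+c_{11}u'u$. Setting $u'=Z_p$ and $u=Z_{p+1}$ gives $\det M_p=c_{00}c_{11}-c_{10}c_{01}$. This is the polynomial used to detect variable-disjoint factors in [15]. Suppose that it is zero. Then $c_{11}\neq0$, since both variables occur in $\beta_p$, and
$$c_{11}\beta_p=(c_{01}+c_{11}u')(c_{10}+c_{11}u).$$
The irreducible $\beta_p$ would divide a nonzero polynomial lacking one of its variables, which is impossible. So the other variables of $\beta_p$ can be given constant values with $\det M_p\neq0$.

Set all variables not yet assigned to 1.

*Step 3: the tables.* For $r=1,2$, take a directed path $\omega_r$ of $G_0$ from $D_i$ to $\ell_r$ whose first arc is not informative. Call $w_1,\dots,w_{q+1},\omega_1,\omega_2$ the *routes*. They depend only on the structure and on $(i,t)$. Choose $n\geq2$ at least as large as their total length, for every pair $(i,t)$. Reserve a separate coordinate of a node of $C\setminus I_i$ for each of its occurrences on a route.

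Each arc occurrence on a route, except the first arc of each $\omega_r$, carries a bit that is a function of the state of its tail:

- If the tail is in $C\setminus I_i$, the bit is the coordinate reserved for that occurrence.
- If the tail is the end $t$ of $w_{q+1}$, the bit indicates whether $t$ has the state assigned by $y'$.
- If the tail is an interior decision $D_j$, the bit is that of the arc entering this occurrence. That arc comes from $R_j$, so by transparency its bit can be read from the state of $D_j$.

Generate the reserved coordinates of each node independently given its parents. At a fork, toss a fair coin. At a serial occurrence, copy the incoming bit. The exception is a chance node that directly follows $D_i$ on $\omega_r$, where we toss a coin with mean $\lambda_r$. Unreserved coordinates are 0.

For $o\in I_i$, let $\chi_o$ be 1 if the two incoming bits agree at every collider occurrence of $o$, and 0 otherwise. Give each state in $\{y_o,y'_o\}$ probability $\chi_o/2$. If $w_{q+1}$ ends with an arc into $t$, then $t$ is a chance node. In that case, with $Z$ the bit of this arc, multiply the probability of $y_t$ by $1-Z$ and that of $y_t'$ by $Z$. In every case the remaining mass goes to a state outside $\{y_o,y_o'\}$.

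Each value node takes the value prescribed in Steps 1 and 2, reading each $Z_p$ it needs from its own end of $w_p$. To the value of $\ell_r$ add $\sigma_rg_r$. Here $\sigma_r$ is the bit on the last arc of $\omega_r$, or the number $\lambda_r$ if $\omega_r$ is a single arc. This is a function of the parents of $\ell_r$, because $g_r$ depends on $Z_1$ only when $\ell_r=m_0$.

We have defined a point $\theta(\lambda_1,\lambda_2)\in\Theta$. The parameters $\lambda_r$ occur only in tables of children of $D_i$, so $\partial\theta/\partial\lambda_r\in\Theta_i$.

*Step 4: the derivatives.* On the event $X_{I_i}=y$, all arcs of each $w_p$ carry the same bit $Z_p$, and $Z_{q+1}=0$. The same holds for $y'$, with $Z_{q+1}=1$. In the product formula for either event, the nodes of $I_i$ contribute $2^{-|I_i|}$ times the indicator of these constraints. The two events thus have the same probability $c>0$, which does not depend on $\lambda_1,\lambda_2$.

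Each of $w_1,\dots,w_q$ joins two value nodes and so contains a fork. Different routes use different coins. Given either event, $Z_1,\dots,Z_q$ are therefore independent fair bits, and $\sigma_r$ is independent of them with mean $\lambda_r$.

The polynomial $F$ is affine in $u_{\ell_r}$. Also, $\partial_{\ell_r}F=\partial_{\ell_r}F_{L_i}$ is $\partial_{\ell_r}\beta_0$ times the product of all the multipliers, and those other than $\beta_1,\dots,\beta_q$ have value 1. At $\lambda_1=\lambda_2=0$ we obtain
$$\begin{pmatrix}\partial W_y/\partial\lambda_1&\partial W_{y'}/\partial\lambda_1\\ \partial W_y/\partial\lambda_2&\partial W_{y'}/\partial\lambda_2\end{pmatrix}=c\,2^{-q}\,M_0M_1\cdots M_q.$$
This matrix is nonsingular. Hence $\nabla W_y$ and $\nabla W_{y'}$ are linearly independent at $\theta(0,0)$. ∎

**Proof of Proposition 13.** If a multilinear polynomial is a product of two nonconstant factors, each variable of one factor shares a monomial with each variable of the other. So the polynomial of a sum node is irreducible, and hence so is every operand of a product node.

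Up to a constant, $F_L$ is the product of the operands listed in the statement and $\Phi_L$. Here $\Phi$ is the polynomial of $\nu$ after its operands with no leaf in $L$ are removed. It remains to show that $\Phi_L$ has no irreducible factor $\gamma$ free of $L$.

This is clear if $\nu$ is a leaf. Otherwise at least two operands remain. Let $\xi$ be one of them, and let $\ell\in L\cap\operatorname{var}\xi$. Such a $\gamma$ would divide $\partial_\ell\Phi_L=\partial_\ell\Phi$. Up to a constant, this derivative is $\partial_\ell\xi$, multiplied, when $\nu$ is a product, by irreducible polynomials that involve $L$. Hence $\operatorname{var}\gamma\subseteq\operatorname{var}\xi$. This cannot hold for two different operands.

For the running time, consider stage $i$. One graph search finds $L_i$. The set $\operatorname{var}F_{L_i}$ consists of $L_i$ and the leaves whose lowest common ancestor with some leaf of $L_i$ is a product. One upward and one downward pass through the tree find this set and the multipliers.

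The rules for $i$-walks depend only on the current node and on the directions of entry and exit. As in Bayes-ball [14], search over pairs of a node and an entry direction, starting from the variables of the principal part. When a new multiplier is reached, add its variables as starting points and keep all existing marks. No pair is expanded twice, so $K_i$ and $R_i$ are found in time $O(|N|+|A|)$. ∎

**Proof of Corollary 14.** In this proof $\pi$ refers to $G$, while $K_j$ and $R_j$ are computed on $G^+$. The added arcs do not change ancestry, so they change neither $V_j$ nor $\Lambda_j$.

If $l<j$ and $D_l,D_j$ are related, there is a directed path of $G$ from $D_l$ to $\Lambda_j$. By solubility it meets $\underline\pi(D_j)$, so $D_l$ is an ancestor of $D_j$. Since ancestry is transitive, $(G^+,F)$ has the recall property.

We show by downward induction that $R_j\subseteq\pi(D_j)$. If this fails, take a $j$-walk from $K_j$ to an added parent of $D_j$, and cut it at the first added parent $o$. By induction it is a walk of $G$, and it is active given $\underline\pi(D_j)$. We have $o\in\underline\pi(D_l)$ for some proper ancestor $D_l$ of $D_j$, and $l<j$ by (R1).

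Continue the walk along a directed path of $G$ towards $D_j$, starting with the arc $o\to D_l$ unless $o=D_l$. Stop at the first node in $\pi(D_j)$, retrace the path to $D_l$, and finish at $\Pi_l$. The only new collider is the turning point, which lies in $\pi(D_j)$. The other new interior occurrences lie outside $\underline\pi(D_j)$. The extended walk is therefore active, which contradicts solubility.

Thus $G_0^+\subseteq G\subseteq G^+$, and by Theorem 10 the three graphs have the same optimal expected value. Deleting an informative arc from $G$ leaves a value no larger than deleting it from $G^+$. The last assertion now follows from part 1 of Theorem 12. ∎
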